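# A short proof of the oracle property of robust estimators in partially linear models, under corrected conditions

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhu, Li and Cui (2013) stated that a penalized robust estimator of the linear component of a partially linear model is sparse and asymptotically normal when the number of covariates is $o(\sqrt n)$. We show that the statement is false as printed, even for independent errors and nondecreasing penalties. In that setting we add four conditions, on the smoothness of the loss, the smallest nonzero coefficient, fourth moments and the accuracy of the smoothers. Examples show that none of the four can be deleted. We then give a short proof of the corrected theorem, with the original dimension rate and limit law. The proof evaluates the score at one explicit point by a second-moment calculation. Consistency, sparsity and a linear expansion in Euclidean norm all follow from monotonicity of the score.

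**Keywords** partially linear models, M-estimation, diverging dimension, oracle property, leave-one-out

**MSC(2020)** 62F35, 62G35, 62J07

## 1 Introduction

Suppose that $n$ independent observations follow the model
$$Y=\beta_0^\top x+\nu(z)+\varepsilon, \tag{1.1}$$
where $x\in\mathbb R^p$, $z\in\mathbb R^d$, the function $\nu$ is unknown, and $\varepsilon$ has mean zero and is independent of $(x,z)$. The dimension $d$ and the law of $\varepsilon$ are fixed, while $p$, $\beta_0$ and the law of $x$ may vary with $n$. Write $r_n=(p/n)^{1/2}$.

Robinson [16] and Speckman [17] estimated $\beta_0$ by least squares after smoothing $z$ out of both $x$ and $Y$. Robust linear regression with growing $p$ was studied in [8, 14, 15, 19]. The oracle property of nonconcave penalties is due to Fan and Li [4]. It was extended to growing $p$ in [6], to partially linear least squares in [18], and to linear M-estimation in [11]. The more recent general results [9, 12, 13] require more smoothness than Huber's loss has.

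Zhu, Li and Cui [20] combined these lines of work. Their main result, Theorem 5 of [20], is the oracle property of a penalized robust estimator in (1.1) when $p^2/n\to0$. Theirs is the only proof we know. It begins with a separate consistency theorem, obtains sparsity from the uniform approximations of [1], and obtains normality from a second-order expansion of the score and an argument from [14]. It also relies on uniform convergence of kernel estimators.

Our proof needs none of these steps. We write down the point $\beta^*$ at which the estimator ought to lie and show that it nearly solves the estimating equations. Once the $i$th observation is left out of $\beta^*$, the $i$th residual is $\varepsilon_i$ plus a sum of conditionally independent terms. A single variance inequality therefore handles both the growing dimension and the smoothing errors. Monotonicity of the score then places the estimator within $o_P(n^{-1/2})$ of $\beta^*$.

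The hypotheses printed in [20] do not suffice, so what we prove is a corrected statement. We take the penalty to be nondecreasing and add Conditions (A1)–(A4) of Appendix A. They ask for:

- a quadratic remainder in the mean score, and some local curvature of the loss;
- a lower bound on the nonzero coefficients;
- one of two fourth-moment bounds;
- smoothers with small weights and errors of order $n^{-1/4}$, and bounded conditional variances.

Section 4 shows that the theorem fails if any one of the four is deleted. Each has an unlisted counterpart in the proof in [20], which differentiates the score twice, keeps the nonzero coefficients away from zero, takes a fourth moment of the score, and uses convergence of the smoothers. We keep the rate $p^2/n\to0$ with no logarithmic loss, and we bound eigenvalues only for the active covariates. For Huber's loss with the SCAD penalty, the fourth-moment addition holds automatically.

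The tools are known. Lemma 1 is a form of the divergence identity in [3, Theorem 2.9]. The closest use of it that we know is the "double centering" of [2], which treats estimated nuisance functions when $p$ is fixed. Comparing a convex minimizer with an explicit approximation is the method of [7]. Bounding their distance by the score at the approximation appears in [9] and in El Karoui's leave-one-out analysis; see [10]. Solving on the true support and then checking the other coordinates is also standard [5]. Our contribution is to apply the variance inequality to the linear approximation and the smoothers together.

Sections 2 and 3 state the results without and with a penalty. Section 4 contains the counterexamples, and Section 5 discusses the scope of the results. The conditions and proofs are in the Appendix.

## 2 The robust estimator

Throughout, $I$ is a set of $k\ge1$ indices outside which $\beta_0$ vanishes. Put
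$$m(z)=E(x\mid z),\qquad \tilde x=x-m(z),\qquad u=\tilde x_I,\qquad S=\operatorname{var}(u).$$
Let $\rho$ be a convex loss and $\psi=\rho'$. Put $\sigma^2=E\psi^2(\varepsilon)$, $G(t)=E\psi(\varepsilon+t)$ and $\gamma=G'(0)$. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The $q\times k$ matrices $A_n$ are nonrandom, with $q$ fixed and $A_nA_n^\top\to\Gamma$.

### 2.1 Estimating the linear component

Let $W$ and $V$ be $n\times n$ matrices that have zero diagonals and depend only on $Z=(z_1,\dots,z_n)$. Define the partial residuals and the criterion
$$\hat x_i=x_i-\sum_jW_{ij}x_j,\qquad \hat Y_i=Y_i-\sum_jV_{ij}Y_j,\qquad Q_0(\beta)=\frac1n\sum_i\rho(\hat Y_i-\hat x_i^\top\beta).$$
The following is the corrected form of Theorems 1 and 2 of [20].

**Theorem 1.** *Take $I=\{1,\dots,p\}$. Assume* (C1)–(C3), (A1), (A3) *with $b_0=0$, and* (A4), *and let $p^2/n\to0$. Then $Q_0$ has a minimizer with probability tending to one. Any choice $\hat\beta$ of minimizer satisfies $\|\hat\beta-\beta_0\|=O_P(r_n)$ and*
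$$\sqrt n\,A_nS^{1/2}(\hat\beta-\beta_0)\xrightarrow{\mathcal D}N(0,\gamma^{-2}\sigma^2\Gamma).$$

### 2.2 The smoothers

The smoothers suggested in [20] are kernel and local linear regression. For a kernel $K$ and a bandwidth $h$, put
$$y_{ij}=\frac{z_j-z_i}{h},\quad \phi_{ij}=(1,y_{ij}^\top)^\top,\quad K_{ij}=\frac{K(y_{ij})\mathbf 1(i\ne j)}{nh^d},\quad \Omega_i=\sum_jK_{ij}\phi_{ij}\phi_{ij}^\top .$$
The kernel weights are $K_{ij}/(\Omega_i)_{11}$ and the local linear weights are $K_{ij}(\Omega_i^{-1}\phi_{ij})_1$. Undefined weights are set to zero. Let $W$ and $V$ be of the same type, with bandwidths $h_1$ and $h_2$. The range allowed in [20] is
$$nh_l^8\to0,\qquad nh_l^{2d}\to\infty,\qquad l=1,2. \tag{2.1}$$
Let $\mathcal A$ consist of the $p$ coordinate vectors and all unit vectors supported on $I$.

**Proposition 1.** *Assume* (2.1) *and the following.*

(a) *$z$ has a positive Lipschitz density on $[0,1]^d$. The kernel is bounded, even, nonnegative, supported in $[-1,1]^d$, and bounded away from zero near the origin.*

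(b) *Uniformly in $n$ and $a\in\mathcal A$, the variance $\operatorname{var}(a^\top x\mid z)$ and the first two derivatives of $\nu$ and $a^\top m$ are bounded.*

(c) *$h_1=h_2$ or $\|\beta_0\|=O(1)$.*

(d) *$E|\varepsilon|^\alpha<\infty$ and $n^{3-4/\alpha}h_2^{2d}\to\infty$ for some $\alpha\in(1,2]$.*

*Then* (A4) *holds for the local linear weights. It holds for the kernel weights if, in addition, $nh_l^6\to0$ for $l=1,2$, or the gradients of $\nu$ and $m$ vanish on the boundary of the cube.*

If $E\varepsilon^2<\infty$, then (d) follows from (2.1). Example 4 shows why the kernel weights need a boundary restriction.

## 3 The penalized robust estimator

### 3.1 Variable selection

Now let $I$ be the support of $\beta_0$, and consider
$$Q(\beta)=Q_0(\beta)+\sum_{j=1}^pp_\lambda(|\beta_j|),\qquad \lambda=\lambda_n .$$
The penalty $p_\lambda$ is continuous and nondecreasing on $[0,\infty)$ and differentiable on $(0,\infty)$. The main example is SCAD [4], for which $p_\lambda'(t)=\min\{\lambda,(a\lambda-t)_+/(a-1)\}$ with $a>2$. Put
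$$b(\beta_I)=\big(p_\lambda'(|\beta_j|)\operatorname{sign}\beta_j\big)_{j\in I},\qquad b_0=b(\beta_{0I}),\qquad \Sigma_\lambda=\operatorname{diag}\big(p_\lambda''(|\beta_{0j}|)\big)_{j\in I}.$$

### 3.2 The oracle property

The next theorem is the corrected form of Theorem 5 of [20]. It includes the existence of the estimator, which [20] obtains from its Theorem 4.

**Theorem 2.** *Assume* (C1)–(C3), (C8)–(C11) *and* (A1)–(A4). *Let $p^2/n\to0$ and $\lambda/r_n\to\infty$. Then there is an estimator $\hat\beta$ that is a local minimizer of $Q$ with probability tending to one, satisfies $\|\hat\beta-\beta_0\|=O_P(\sqrt{k/n})$, and has the following properties.*

(i) *Sparsity: $\Pr(\hat\beta_{I^c}=0)\to1$.*

(ii) *Asymptotic normality:*
$$\sqrt n\,A_nS^{-1/2}(\gamma S+\Sigma_\lambda)\big\{\hat\beta_I-\beta_{0I}+(\gamma S+\Sigma_\lambda)^{-1}b_0\big\}\xrightarrow{\mathcal D}N(0,\sigma^2\Gamma).$$

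(iii) *Linear expansion:*
$$\Big\|\hat\beta_I-\beta_{0I}-(\gamma S)^{-1}\Big\{\frac1n\sum_iu_i\psi(\varepsilon_i)-b_0\Big\}\Big\|=o_P(n^{-1/2}).$$

*If the uniform version* (C8′) *of* (C8) *holds, as it does for SCAD, then* (i)–(iii) *hold for every local minimizer with $\|\hat\beta-\beta_0\|=O_P(r_n)$.*

The last assertion does need some uniformity. If $p$ is fixed and $p_\lambda'(t)=\lambda(1-n^2t)_+$, then (C8) holds. Yet the estimator of Theorem 1, which is not sparse, is a local minimizer of $Q$ with probability tending to one.

## 4 Counterexamples

Example $j$ satisfies (2.1) and every hypothesis of Theorem 2 except (A$j$). In all four, $z$ is uniform on $[0,1]$, $k=p$ and $\lambda=n^{-1/4}$. The matrices $W=V$ are the kernel weights for the uniform kernel on $[-1,1]$.

Unless stated otherwise, $p=1$, $\beta_0=(1,\dots,1)^\top$, $\nu=0$, $h=n^{-1/5}$, $\rho(t)=t^2/2$, the penalty is SCAD, and $x$ and $\varepsilon$ are standard normal with $x$ independent of $z$. Proposition 1 gives (A4) in Examples 1–3. We write $\Psi=-\nabla Q_0$.

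**Example 1.** Let $x$ and $\varepsilon$ be symmetric random signs, $\nu(z)=-z^2$ and $h=n^{-0.18}$. Let $n$ run through the large integers of the form $2^{2^l}$. Take $\psi$ continuous, with $\psi(1)+\psi(-1)=0$, slope zero on all the intervals
$$\pm1+h^2/3+[-2n^{-0.4},\,2n^{-0.4}],$$
and slope one elsewhere. These intervals have density zero at $\pm1$, so $G(t)=t+o(t)$.

The residual at $\beta_0$ is $\varepsilon_i+s_i$, where $s_i=\sum_jW_{ij}(z_j^2-z_i^2-\varepsilon_j)$. By Hoeffding's inequality, with probability tending to one, $|s_i-h^2/3|\le n^{-0.4}$ whenever $z_i\in[h,1-h]$. Hence only $O_P(nh)$ terms of $\Psi$ vary over $|\beta-\beta_0|\le C/\sqrt n$, and $\Psi$ varies there by $o_P(n^{-1/2})$.

The vector $(\mathrm{Id}-W)^\top(\psi(\varepsilon_i+s_i))_i$ is independent of the $x_i$ and lies within $o_P(\sqrt n)$ of $(\psi(\varepsilon_i))_i$. So $\sqrt n\,\Psi(\beta_0)$ has the nondegenerate limit $N(0,\sigma^2)$. Since the penalty is constant near $\beta_0$, there is no root-$n$ consistent local minimizer.

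**Example 2.** Let $\beta_0=a\lambda+1/n$, so that $b_0=\Sigma_\lambda=0$. Let $U$ be the error of the unpenalized estimator. By Theorem 1, $\sqrt n\,U$ converges in law to $\xi\sim N(0,1)$. A root-$n$ consistent local minimizer $\beta_0+\delta$ solves
$$\{1+o_P(1)\}(U-\delta)=(-\delta-1/n)_+/(a-1).$$
Thus $\sqrt n\,\delta$ converges in law to $\max(\xi,0)+\frac{a-1}{a-2}\min(\xi,0)$, which is not normal.

**Example 3.** Take $p=\lfloor n^{0.4}\rfloor$, Huber's loss, and the SCAD penalty plus $t/\sqrt n$. With $w=p^{-1/2}(1,\dots,1)^\top$, let
$$x=(\mathrm{Id}-ww^\top)g+p\chi w .$$
Here $g$ is standard normal, and the independent variable $\chi$ equals $\pm1$ with probability $1/(2p^2)$ each and is zero otherwise. Then $\operatorname{var}(x)=\mathrm{Id}$, the coordinates of $x$ have bounded fourth moments, and $E|w^\top\hat x_i|\le2/p$.

Throughout the positive orthant, the derivative of $Q$ in the direction $w$ is at least
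$$\sqrt{p/n}-\frac{\sup|\psi|}{n}\sum_i|w^\top\hat x_i|=\sqrt{p/n}-O_P(1/p).$$
This is positive with probability tending to one, so there is no consistent local minimizer.

**Example 4.** Let $x=z+\tilde x$, with $\tilde x$ standard normal and independent of $z$. Let $\nu(z)=z$ and $h=n^{-1/7}$, and put $B_i=z_i-\sum_jW_{ij}z_j$. Then $n\Psi(\beta_0)=\sum_iB_i^2+O_P(\sqrt n)$, because the other terms are centered with variance $O_P(n)$ given $Z$.

With probability tending to one, $|B_i|\ge h/4$ whenever $z_i\le h/4$. Hence $\sum_iB_i^2\ge cnh^3=cn^{4/7}$. Since $\Psi$ is affine with slope $O_P(1)$, there is no root-$n$ consistent local minimizer.

## 5 Discussion

The examples show that each of (A1)–(A4) is needed as a whole, but they do not show that every clause is needed. In particular, we do not know whether one can remove the strong convexity in (A1), the fourth moment of $\psi$ in (A3), or the variance bound in (A4). Proposition 1 verifies (A4) only for $z$ supported on a cube.

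The Lipschitz condition (C1) excludes the absolute loss, here as in [20]. We have not treated the results of [20] on estimating $\nu$.

## Appendix: Conditions and proofs

### Appendix A Regularity conditions

The constants $c,C>0$ do not depend on $n$ and may change from line to line. We first list the conditions taken from [20], under their original labels.

**(C1)** $\rho$ is convex, and $\psi$ is Lipschitz with constant $L$.

**(C2)** $E\psi(\varepsilon)=0$, $0<\sigma^2<\infty$, and $G(t)=\gamma t+o(t)$ as $t\to0$, with $\gamma>0$.

**(C3)** The coordinates of $x$ have fourth moments at most $C$, and the eigenvalues of $S$ lie in $[c,C]$.

**(C8)** $\liminf_n\liminf_{t\downarrow0}p_\lambda'(t)/\lambda>0$.

**(C9)** $\|b_0\|_\infty=O(n^{-1/2})$.

**(C10)** $\|\Sigma_\lambda\|\to0$.

**(C11)** For some fixed $C_0\ge0$, $p_\lambda''$ is Lipschitz with constant $C$ on $(C_0\lambda,\infty)$.

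The uniform version of (C8) is used only for the last assertion of Theorem 2.

**(C8′)** There is $c>0$ such that, for each fixed $C$ and all large $n$, $p_\lambda'\ge c\lambda$ on $(0,Cr_n]$.

The added conditions need some notation. Let $X$, $\tilde X$ and $\hat X$ have rows $x_i^\top$, $\tilde x_i^\top$ and $\hat x_i^\top$, and let $E_Z=E(\cdot\mid Z)$. Choose $T_n\le\infty$ with $n\Pr(|\varepsilon|>T_n)\to0$, and put $\bar\varepsilon_i=\varepsilon_i\mathbf 1(|\varepsilon_i|\le T_n)$. Define
$$B=(\mathrm{Id}-W)(X-\tilde X),\qquad s=(\mathrm{Id}-V)(\nu(z_i))_i-V\bar\varepsilon+(W-V)X\beta_0 .$$
Thus $B$ is the smoothing bias in $\hat X$. With probability tending to one, $\hat Y_i-\hat x_i^\top\beta_0=\varepsilon_i+s_i$ for all $i$.

**(A1)** $G(t)=\gamma t+O(t^2)$ as $t\to0$, and $\rho$ is strongly convex on some open interval $J$ with $\Pr(\varepsilon\in J)>0$.

**(A2)** $(\min_{j\in I}|\beta_{0j}|-C_0\lambda)/r_n\to\infty$.

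**(A3)** Either $E(u^\top y)^4\le C\|y\|^4$ for all $y$, or both $E\psi^4(\varepsilon)<\infty$ and $E(u^\top S^{-1}b_0)^4=o(1/n)$.

**(A4)** $\operatorname{var}(a^\top x\mid z)\le C$ for all $a\in\mathcal A$, and, for some choice of $T_n$,
$$\|W\|=O_P(1),\qquad \max_j\sum_iW_{ij}^2=O_P(n^{-1/2}),$$
$$\sup_{a\in\mathcal A}\|Ba\|^2=O_P(\sqrt n),\qquad E_Z\|s\|^2=o_P(\sqrt n).$$

Given (C1) and (C2), Condition (A1) holds if $\psi$ has a Lipschitz derivative. It also holds for Huber's loss if $\varepsilon$ has a bounded density near the two corners. Its second clause is of the kind used in [19]. Condition (A2) follows from the condition $\min_{j\in I}|\beta_{0j}|/\lambda\to\infty$ of [6]. For SCAD, (A2) gives $b_0=0$, so (A3) holds whenever $\psi$ is bounded.

### Appendix B The score at one point

We have $\Psi(\beta)=n^{-1}\sum_i\hat x_i\psi(\hat Y_i-\hat x_i^\top\beta)$. Define
$$\zeta_i=(n\gamma S)^{-1}u_i\psi(\varepsilon_i),\qquad \mu=(\gamma S)^{-1}b_0,\qquad \theta=\sum_i\zeta_i-\mu .$$
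Let $\beta^*$ equal $\beta_{0I}+\theta$ on $I$ and zero elsewhere. By (C2), (C3) and (C9), both $\|\mu\|^2$ and $E\|\theta\|^2$ are $O(k/n)$. We pass from bounds on conditional moments to bounds in probability by Markov's inequality, without further comment.

**The design.** By (C3), $E\|\tilde x\|^4\le Cp^2=o(n)$. Hence, for each fixed bounded function $f$,
$$\Big\|\frac1n\sum_if(\varepsilon_i)\tilde x_i\tilde x_i^\top-Ef(\varepsilon)\operatorname{var}(\tilde x)\Big\|_F=o_P(1),\qquad \max_i\|\tilde x_i\|=o_P(\sqrt n). \tag{B.1}$$
Put $R=\hat X-\tilde X=B-W\tilde X$. For $a\in\mathcal A$ we have $E_Z\|Ra\|^2\le\|Ba\|^2+C\|W\|_F^2$. Thus (A4) and (B.1) give
$$\sup_{a\in\mathcal A}E_Z\|Ra\|^2=O_P(\sqrt n),\qquad \|R\|_F^2=o_P(n),\qquad \sup_{a\in\mathcal A}\big(\|\tilde Xa\|+\|\hat Xa\|\big)=O_P(\sqrt n). \tag{B.2}$$

**The residuals.** Leave out the $i$th observation by putting
$$\theta_i=\theta-\zeta_i,\qquad \tau_i=s_i-u_i^\top\theta_i .$$
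For nonrandom $y$, define the norm $N(y)=\{E(u^\top y)^4\}^{1/4}$. Then
$$EN(\theta_1)^2=o(n^{-1/2}). \tag{B.3}$$
Under the first alternative of (A3), this holds because $N(y)\le C\|y\|$. Under the second, $N(\mu)^4=o(1/n)$, and expanding the fourth power given $u_1$ yields
$$EN\Big(\sum_{j>1}\zeta_j\Big)^4=E\Big(\sum_{j>1}u_1^\top\zeta_j\Big)^4\le\frac{CE\|u\|^4}{n^2}+\frac{C(E\|u\|^4)^2}{n^3}=o(1/n).$$

Now $\theta_i$ is independent of $\tilde x_i$, so $E\|\tilde x_i\|^2(u_i^\top\theta_i)^2\le Cp\,EN(\theta_1)^2$ by Cauchy–Schwarz. Given $Z$, $s_i$ is independent of $\tilde x_i$, and $E_Z\|\tilde x_i\|^2\le Cp$. Therefore
$$E_Z\|\tau\|^2=o_P(\sqrt n),\qquad \sum_iE_Z\|\tilde x_i\|^2\tau_i^2=o_P(n). \tag{B.4}$$

The true residuals $e_i=\hat Y_i-\hat x_i^\top\beta^*$ satisfy
$$\sum_i(e_i-\varepsilon_i-\tau_i)^2=o_P(1). \tag{B.5}$$
Indeed, with probability tending to one, $e_i-\varepsilon_i-\tau_i=-u_i^\top\zeta_i-(R_I\theta)_i$ for all $i$, where $R_I$ consists of the columns in $I$. First, $\sum_iE(u_i^\top\zeta_i)^2\le Cp^2/n$. Next, given all the covariates, $\sum_i\zeta_i$ is centered with covariance of norm $O_P(1/n)$, so $\|R_I\sum_i\zeta_i\|^2=o_P(1)$ by (B.2). Finally, (B.2) gives $\|R_I\mu\|^2=O_P(p/\sqrt n)$.

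**Lemma 1** (cf. [2, 3]). *Let $\xi_1,\dots,\xi_n$ be independent. Let $E_i$ integrate out $\xi_i$, and put $D_i=1-E_i$. For square-integrable vector functions $F_i$ of $(\xi_1,\dots,\xi_n)$,*
$$E\Big\|\sum_iD_iF_i\Big\|^2\le\sum_i\Big(E\|F_i\|^2+\sum_{j\ne i}E\|D_jF_i\|^2\Big).$$

*Proof.* The $D_i$ are commuting orthogonal projections in $L^2$, so
$$E\langle D_iF_i,D_jF_j\rangle=E\langle D_iD_jF_i,D_iD_jF_j\rangle\le\tfrac12E\|D_iD_jF_i\|^2+\tfrac12E\|D_iD_jF_j\|^2 .$$
Sum over $i$ and $j$, and use that $D_i$ is a contraction. □

**Lemma 2.** *Under the hypotheses of Theorem 1 or Theorem 2,*
$$\|\Psi_I(\beta^*)-b_0\|=o_P(n^{-1/2}),\qquad \|\Psi(\beta^*)\|_\infty=O_P(r_n).$$

*Proof.* Put $|y|_*=\sup_{a\in\mathcal A}|a^\top y|=\max(\|y_I\|,\|y\|_\infty)$, which is at most $\|y\|$. Call $y$ *negligible* if $|y|_*=o_P(\sqrt n)$. Let $\boldsymbol\psi=(\psi(\varepsilon_i))_i$ and $\Delta_i=\psi(\varepsilon_i+\tau_i)-\psi(\varepsilon_i)$. By (B.2) and (B.5), $n\Psi(\beta^*)$ differs negligibly from
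$$\hat X^\top(\boldsymbol\psi+\Delta)=\tilde X^\top\boldsymbol\psi+\tilde X^\top\Delta+R^\top\boldsymbol\psi+B^\top\Delta-\tilde X^\top W^\top\Delta . \tag{B.6}$$

We use Lemma 1 conditionally on $Z$, with $\xi_i=(\tilde x_i,\varepsilon_i)$. Given $Z$ and $\xi_i$, the variable $\tau_i$ is a constant plus the sum of independent terms
$$\sum_{j\ne i}\big\{-V_{ij}\bar\varepsilon_j+(W_{ij}-V_{ij})\tilde x_j^\top\beta_0-u_i^\top\zeta_j\big\}.$$
An $L$-Lipschitz map multiplies a variance by at most $L^2$, and the variances of these terms add up to that of $\tau_i$. Hence
$$E\Big\{\Delta_i^2+\sum_{j\ne i}(D_j\Delta_i)^2\,\Big|\,Z,\xi_i\Big\}\le2L^2E(\tau_i^2\mid Z,\xi_i). \tag{B.7}$$
Since also $E_Z(D_i\Delta_i)^2\le E_Z\Delta_i^2$, (B.4) gives
$$\mathcal E:=E_Z\Big(\|\Delta\|^2+\sum_j\|D_j\Delta\|^2\Big)=o_P(\sqrt n).$$

*The last three terms of* (B.6) *are negligible.* Given the covariates, $R^\top\boldsymbol\psi$ has mean squared norm $\sigma^2\|R\|_F^2=o_P(n)$. Also $|B^\top\Delta|_*\le\sup_{a\in\mathcal A}\|Ba\|\,\|\Delta\|=o_P(\sqrt n)$. For the last term put $g=W^\top\Delta$ and write
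$$\tilde X^\top g=\sum_i\tilde x_iE_ig_i+\sum_i\tilde x_iD_ig_i .$$
Since $E_i\tilde x_i=0$, the vector $F_i=\tilde x_iE_ig_i$ equals $D_iF_i$. By Lemma 1, the first sum has conditional mean squared norm at most $Cp\|W\|^2\mathcal E=o_P(n)$. The second sum is negligible by (B.2), because Cauchy–Schwarz gives
$$E_Z\sum_i(D_ig_i)^2\le\Big(\max_i\sum_lW_{li}^2\Big)\mathcal E=o_P(1).$$

*The term $\tilde X^\top\Delta$.* Now take $F_i=\tilde x_i\Delta_i$. By Lemma 1, (B.7) and (B.4), $\sum_iD_iF_i$ is negligible. What remains is
$$\sum_iE_iF_i=\sum_iE_i\{\tilde x_iG(\tau_i)\},$$
where we used that $\tau_i$ does not involve $\varepsilon_i$.

Put $H_i=E(\tilde x_iu_i^\top\mid z_i)$ and $H=EH_i$. Their rows have norm at most $C$ by (A4), and $E_i(\tilde x_i\tau_i)=-H_i\theta_i$. By (C1) and (A1), $|G(t)-\gamma t|\le Ct^2$ for all $t$. So Cauchy–Schwarz gives
$$|E_iF_i+\gamma H_i\theta_i|_*\le Cs_i^2+C\{E_i(u_i^\top\theta_i)^4\}^{1/2}.$$
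By Jensen's inequality, the square root has mean at most $EN(\theta_1)^2$. These bounds therefore sum to $o_P(\sqrt n)$, by (A4) and (B.3). Moreover, $\|H_i\|_F^2\le Cp$, so
$$\Big\|\sum_iH_i\theta_i-nH\theta\Big\|\le\Big\|\sum_i(H_i-H)\Big\|_F\|\theta\|+C\sqrt p\sum_i\|\zeta_i\|=O_P(p)=o_P(\sqrt n).$$

We have shown that
$$\big|\Psi(\beta^*)-(n^{-1}\tilde X^\top\boldsymbol\psi-\gamma H\theta)\big|_*=o_P(n^{-1/2}).$$
The rows of $H$ indexed by $I$ form $S$, so the vector in parentheses equals $b_0$ on $I$. Its largest coordinate is $O_P(r_n)$ in absolute value, because $E\|n^{-1}\tilde X^\top\boldsymbol\psi\|^2\le Cp/n$ and $\|H\theta\|_\infty\le C\|\theta\|$. □

**Lemma 3.** *Under the same hypotheses, let $M(v)=v^\top\{\Psi(\beta^*)-\Psi(\beta^*+v)\}$.*

(a) *Uniformly in $v\in\mathbb R^p$, $\|\Psi(\beta^*+v)-\Psi(\beta^*)\|_\infty^2\le O_P(1)M(v)$.*

(b) *With probability tending to one, $M(v)\ge c\|v\|\min(\|v\|,n^{-1/2})$ for all $v$ supported on $I$.*

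*Proof.* Put $\delta_i=\psi(e_i)-\psi(e_i-\hat x_i^\top v)$, so that $M(v)=n^{-1}\sum_i\delta_i\hat x_i^\top v$. Since $\psi$ is nondecreasing and Lipschitz, $\delta_i^2\le L\delta_i\hat x_i^\top v$. Part (a) follows from Cauchy–Schwarz and (B.2).

For (b), choose a compact interval $J_0$ with $\Pr(\varepsilon\in J_0)>0$, and $\eta>0$, such that $J_0+[-3\eta,3\eta]\subset J$. Let $\mathcal G=\{i:\varepsilon_i\in J_0,\ |\tau_i|\le\eta\}$. By (B.4), $\sum_i\|u_i\|^2\mathbf 1(|\tau_i|>\eta)=o_P(n)$. Together with (B.1) and (B.2), this gives
$$\Big\|\frac1n\sum_{i\in\mathcal G}\hat x_{iI}\hat x_{iI}^\top-\Pr(\varepsilon\in J_0)S\Big\|=o_P(1),\qquad \max_i\|\hat x_i\|=o_P(\sqrt n).$$
By this and (B.5), with probability tending to one, $e_i$ and $e_i-\hat x_i^\top v$ lie in $J$ for all $i\in\mathcal G$ and all $\|v\|\le n^{-1/2}$. The corresponding terms $\delta_i\hat x_i^\top v$ are then at least $c(\hat x_i^\top v)^2$, and the other terms are nonnegative. This proves (b) for $\|v\|\le n^{-1/2}$. It extends to larger $v$ because $M(tv)/t$ is nondecreasing in $t>0$. □

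### Appendix C Proofs of Theorems 1 and 2

**The penalty is nearly linear on $I$.** This is Landau's interpolation argument. Put
$$\ell=\min\Big\{n^{-1/4},\ \tfrac12\big(\min_{j\in I}|\beta_{0j}|-C_0\lambda\big)\Big\},$$
so that $r_n/\ell\to0$ by (A2) and $p^2/n\to0$. By (C11), uniformly in $j\in I$ and $|t|\le\ell$,
$$0\le p_\lambda'(|\beta_{0j}|+t)=p_\lambda'(|\beta_{0j}|)+tp_\lambda''(|\beta_{0j}|)+O(t^2).$$
Taking $t=\pm\ell$ and using (C9) gives $\|\Sigma_\lambda\|\le Cn^{-1/2}/\ell$. The same expansion then shows that
$$\|\Sigma_\lambda y\|+\|b(\beta_{0I}+y)-b_0\|=o_P(n^{-1/2})\quad\text{whenever }\|y\|=O_P(r_n). \tag{C.1}$$

**Proof of sparsity and of the expansion.** Let $\hat\beta=\beta^*+v$ with $\|v\|=O_P(r_n)$. Suppose that, with probability tending to one,
$$v_I^\top\Psi_I(\hat\beta)\ge v_I^\top b(\hat\beta_I),\qquad v_j\Psi_j(\hat\beta)\ge c\lambda|v_j|\quad\text{for all } j\notin I. \tag{C.2}$$
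Then Lemma 2, (C.1) and $\lambda/r_n\to\infty$ give, with probability tending to one,
$$M(v)\le v_I^\top\{\Psi_I(\beta^*)-b(\hat\beta_I)\}+\{\|\Psi(\beta^*)\|_\infty-c\lambda\}\|v_{I^c}\|_1\le o_P(n^{-1/2})\|v\|. \tag{C.3}$$
In particular, $M(v)=o_P(r_n^2)$. Lemmas 2 and 3(a) yield
$$\|\Psi(\hat\beta)\|_\infty=O_P(r_n)=o_P(\lambda). \tag{C.4}$$
The second part of (C.2) now forces $v_{I^c}=0$ with probability tending to one, which is (i). Lemma 3(b) and (C.3) then give $\|v\|=o_P(n^{-1/2})$, which is (iii). Consequently $\|\hat\beta-\beta_0\|=O_P(\sqrt{k/n})$.

It remains to check (C.2) for the estimators in the theorem.

*Existence.* Let $v$ be a measurable minimizer of $Q(\beta^*+v)$ over the compact set $\{v_{I^c}=0,\ \|v\|\le n^{-1/2}\}$. Moving $v$ toward zero cannot decrease $Q$, which gives the first part of (C.2). The second part is trivial. Hence $\|v\|=o_P(n^{-1/2})$. With probability tending to one, $\hat\beta$ is therefore a local minimizer among vectors supported on $I$.

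By (C8), for each large $n$ we have $p_\lambda(t)-p_\lambda(0)\ge c\lambda t$ for all small $t\ge0$. By (C.4) and continuity, $\|\Psi\|_\infty<c\lambda$ near $\hat\beta$ with probability tending to one. For all $\beta$ near $\hat\beta$ we then have
$$Q(\beta)\ge Q(\beta_I,0)\ge Q(\hat\beta).$$
Thus $\hat\beta$ is a local minimizer in $\mathbb R^p$.

*Every consistent local minimizer.* Let $\hat\beta$ be a local minimizer with $\|\hat\beta-\beta_0\|=O_P(r_n)$. Stationarity gives $\Psi_j(\hat\beta)=p_\lambda'(|\hat\beta_j|)\operatorname{sign}\hat\beta_j$ whenever $\hat\beta_j\ne0$. By (A2), this includes all $j\in I$ with probability tending to one. Since $v_j=\hat\beta_j$ for $j\notin I$, Condition (C8′) gives (C.2).

**Proof of asymptotic normality.** The matrix $\gamma S+\Sigma_\lambda$ is invertible for large $n$. By (iii) and (C.1), the statistic in (ii) equals
$$n^{-1/2}\sum_iA_nS^{-1/2}u_i\psi(\varepsilon_i)+o_P(1).$$
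Fix $t\in\mathbb R^q$ and put $c_i=n^{-1/2}t^\top A_nS^{-1/2}u_i$. By (B.1), $\sum_ic_i^2\to t^\top\Gamma t$ and $\bar c=\max_i|c_i|\to0$ in probability. Given the covariates, the Lindeberg sum for $\sum_ic_i\psi(\varepsilon_i)$ at level $\eta>0$ is at most
$$\Big(\sum_ic_i^2\Big)\,E_\varepsilon\big[\psi^2(\varepsilon)\mathbf 1\{\bar c\,|\psi(\varepsilon)|>\eta\}\big]=o_P(1).$$
The Lindeberg–Feller theorem and the Cramér–Wold device give (ii). This proves Theorem 2. □

**Proof of Theorem 1.** With no penalty and $I^c$ empty, (C.3) holds without any prior bound on $\|v\|$. The existence argument gives a local minimizer, which is global by convexity. Every minimizer satisfies $\Psi(\hat\beta)=0$, hence (C.2), and hence (iii) and (ii) with $b_0=0$ and $\Sigma_\lambda=0$. □

### Appendix D Proof of Proposition 1

We treat $W$ and write $h=h_1$. The same bounds hold for $V$ with $h=h_2$.

*Weights.* For small $h$, the cube contains an orthant of the window around each of its points. So the eigenvalues of $E(\Omega_i\mid z_i)$ lie in some $[c,C]$. Since $nh^d\ge\sqrt n$ eventually, Bernstein's inequality and a union bound give the same for all the $\Omega_i$, with probability tending to one.

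On that event the rows of $W$ sum to one and $|W_{ij}|\le CK_{ij}$. As $K_{ij}=K_{ji}$, the absolute row and column sums of $W$ are bounded. Therefore
$$\|W\|\le C,\qquad \max_j\sum_iW_{ij}^2\le\frac{C}{nh^d}=o(n^{-1/2}),\qquad \|W\|_F^2\le Ch^{-d}=o(\sqrt n).$$

*Bias.* Let $f$ be $\nu$ or $a^\top m$ with $a\in\mathcal A$, and put $\omega_i=\sum_jW_{ij}(z_j-z_i)$. Taylor's formula gives
$$\Big|f(z_i)-\sum_jW_{ij}f(z_j)\Big|\le\|\nabla f(z_i)\|\,\|\omega_i\|+Ch^2 .$$
For the local linear weights $\omega_i=0$, so the squared biases sum to $O(nh^4)$.

For the kernel weights, $\|\omega_i\|\le Ch\|\sum_jK_{ij}y_{ij}\|$. Given $z_i\in[h,1-h]^d$, the last sum has mean $O(h)$ and variance $O\{1/(nh^d)\}$. These points contribute $O_P(nh^4+h^{2-d})$ to the sum of squared biases. The other $O_P(nh)$ points have $\|\omega_i\|\le Ch$. They contribute $O_P(nh^3)$, or $O_P(nh^5)$ if $\nabla f$ vanishes on the boundary.

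In each case covered by the proposition, the total is $o_P(\sqrt n)$, uniformly in $f$. This bounds $\sup_{a\in\mathcal A}\|Ba\|^2$ and the first term of $s$.

*The other terms of $s$.* The term $(W-V)X\beta_0$ vanishes if $h_1=h_2$. If $\|\beta_0\|=O(1)$, its mean given $Z$ is a difference of two biases of the kind just bounded. Its total conditional variance is at most $C\|W-V\|_F^2=o_P(\sqrt n)$.

Finally, take $T_n=n^{1/\alpha}$. Since $E\varepsilon=0$ and $E|\varepsilon|^\alpha<\infty$, we have $n\Pr(|\varepsilon|>T_n)\to0$, and both $E\bar\varepsilon_1^2$ and $n(E\bar\varepsilon_1)^2$ are $O(n^{2/\alpha-1})$. By (d),
$$E_Z\|V\bar\varepsilon\|^2=O_P(h_2^{-d}n^{2/\alpha-1})=o_P(\sqrt n).$$
This proves (A4). □
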